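\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Rg}{R_{\rm gd}}
\newcommand{\Rr}{R_{\rm ridge}}
\newcommand{\Rb}{R_{\rm Bayes}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\head}[1]{\vskip .1in\noindent\textbf{#1}\ }

\title{The Bayes risk of early stopping and $\ell_2$ regularization\\ beyond least squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For least squares, early-stopped gradient descent and ridge regression have the same Bayes risk up to a small constant, whatever the design. For other convex losses neither estimator has a closed form, and the spectral proof of this fact breaks down. We compare the two in the linear model with Gaussian coefficients, light-tailed symmetric noise and an arbitrary design matrix. For every smooth symmetric convex loss, we bound the estimation risk of early stopping by the expected trace of the Laplace covariance at the ridge solution, times a squared logarithm. We show that the squared logarithm cannot be improved. For separable losses whose curvature decays at most polynomially, such as the pseudo-Huber loss, the logarithm disappears: plain gradient descent attains the Bayes risk up to a constant that does not depend on the design, the sample size, the dimension or the signal strength. Within this class, symmetry of the loss is necessary as well as sufficient. Consequently, for these symmetric losses, damping the gradient step with an $\ell_2$ penalty improves the risk by at most a constant factor. The proof rests on a transportation argument that decouples the iterate from the noise.
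\end{abstract}

\section{Introduction}

A convex model can be regularized by adding an $\ell_2$ penalty, or by running gradient descent on the unpenalized loss and stopping early. For least squares the choice has little statistical consequence. \citet{ali2019} proved that the risk of gradient flow is at most $1.69$ times that of ridge regression along the whole path. They also proved that, in the random-effects model studied by \citet{dobriban2018}, optimally stopped gradient flow is within a factor $1.22$ of optimally tuned ridge regression. These bounds hold for every design matrix. Like other results for the square loss \citep{yao2007,raskutti2014,wu2025b,stark2025}, they use the fact that both estimators are spectral filters.

\citet{zhu2021} studied the $\ell_2$ path of a general convex loss. They showed that it is the flow of a hybrid of gradient descent and Newton's method, and they gave a damped gradient method that follows it to any prescribed accuracy. Pointing to the $1.69$ bound, they closed by asking whether damping leads to a smaller statistical risk than plain gradient descent. Since their method reproduces the $\ell_2$ path, we take this to be a question about the risks of the two paths.

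Existing results for non-quadratic losses do not settle it. \citet{suggala2018} bound the distance between the paths under strong convexity. \citet{wu2025a} show that, for any smooth convex loss, this distance is at most a constant fraction of the norm of the iterate. When the data are informative, that is far larger than the estimation error. Another line of work bounds prediction risk in terms of the norm of the target or a localized complexity \citep{lin2016,wei2019,vaskevicius2020,paik2025}. Exact risk formulas for robust $M$-estimators are known for Gaussian designs in the proportional limit \citep{elkaroui2013,donoho2016}. We know of no earlier result, for any non-quadratic loss, that bounds the estimation risk of early stopping by a multiple of the Bayes risk uniformly over designs.

In this article we prove such a result. Consider the linear model
\begin{equation*}
y=X\theta^*+\xi,\qquad \theta^*\sim N(0,\tau^2I_p),
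\end{equation*}
where $X\in\R^{n\times p}$ is any fixed matrix and the noise $\xi$ is independent of $\theta^*$. Let $L_n(\theta)=\rho(X\theta-y)$ for a convex function $\rho:\R^n\to\R$. The $\ell_2$ path is
\begin{equation*}
\theta(t)=\arg\min_\theta\Big\{tL_n(\theta)+\tfrac12\|\theta\|^2\Big\},
\end{equation*}
where $\|\cdot\|$ is the Euclidean or operator norm. By Theorem 1 of \citet{zhu2021}, it solves
\begin{equation}\label{eq:ode}
\theta'(t)=-A(t)\nabla L_n(\theta(t)),\qquad A(t)=\big[I+t\nabla^2L_n(\theta(t))\big]^{-1}.
\end{equation}
Gradient descent drops the preconditioner $A(t)$. With step size $0<\eta\le\|X\|^{-2}$, it is
\begin{equation*}
\vartheta(T+\eta)=\vartheta(T)-\eta\nabla L_n(\vartheta(T)),\qquad \vartheta(0)=0 .
\end{equation*}
We call $T=0,\eta,2\eta,\dots$ the admissible times. The value $\eta=0$ denotes gradient flow, for which every $T\ge0$ is admissible. We write
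\begin{equation*}
\Rg(T)=\E\|\vartheta(T)-\theta^*\|^2,\qquad \Rr(t)=\E\|\theta(t)-\theta^*\|^2,
\end{equation*}
and $\Rb$ for the smallest such risk among all estimators.

Our first finding is that the preconditioner in \eqref{eq:ode} controls the risk of the algorithm that omits it. Define
\begin{equation}\label{eq:Delta}
\Delta(t)=\tau^2\,\E\tr A(t).
\end{equation}
The matrix $\tau^2A(t)$ is the covariance of the Laplace approximation to the Gibbs posterior with mode $\theta(t)$. If $\rho$ is even, then gradient descent contracts its risk geometrically until the risk is comparable to $\Delta(t)$. No lower bound on the curvature is needed, and $\rho$ need not be a sum over observations.

The proof compares the iterate with the ridge solution of an auxiliary problem. That problem is centered at a blurred copy of the iterate's own error. Its noise is obtained by transporting $\xi$ until it is independent of the center. Symmetry and stability make the center sub-Gaussian, so the auxiliary problem is, up to constants, no harder than the original one.

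Our contributions are the following.
\begin{itemize}
\item For every smooth even convex loss, early stopping has risk at most of order $\Delta\log^2(2p\tau^2/\Delta)$ (Theorem \ref{thm:log}). The squared logarithm is needed, even on problems where ridge regression is within a constant of the Bayes risk (Theorem \ref{thm:sharp}).
\item For a class of losses that includes the pseudo-Huber, Fair and smoothed $\ell_q$ losses, early stopping attains the Bayes risk up to a constant, for all $X$, $n$, $p$ and $\tau$ (Theorem \ref{thm:bayes}). This answers the question of \citet{zhu2021} in the present model, up to the value of the constant.
\item Among losses obeying the same curvature bounds, this guarantee holds if and only if the loss is even (Theorem \ref{thm:iff}).
\end{itemize}

Section \ref{sec:prop} states the assumptions and one basic property of each path. Section \ref{sec:upper} gives the risk bounds, and Section \ref{sec:lower} the lower bounds. Section \ref{sec:disc} describes what remains open. All proofs are in the Appendix.

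\section{Properties of the two paths}\label{sec:prop}

Fix $b\in(0,\infty]$. Let $h_b(x)=x^2/2$ for $|x|\le b$ and $h_b(x)=b|x|-b^2/2$ otherwise, and put $c(e)=\sum_{i=1}^nh_b(e_i)$ for $e\in\R^n$. The function $c$ measures both the smoothness of the loss and the concentration of the noise.

\head{Assumption (A0).} The function $\rho$ is convex, even and twice continuously differentiable, and
\begin{equation*}
\rho(r+e)\le\rho(r)+\ip{\nabla\rho(r)}{e}+c(e)\quad\text{for all }r,e\in\R^n .
\end{equation*}

\head{Assumption (A1).} The law $\mu$ of $\xi$ is symmetric, and there is $\sigma>0$ with two properties. For every law $\nu$, some coupling of $\xi\sim\mu$ and $\xi'\sim\nu$ satisfies $\E\,c(\xi-\xi')\le\sigma^2\KL(\nu\|\mu)$. For every continuously differentiable Lipschitz $f$, $\operatorname{Var}f(\xi)\le\sigma^2\E\|\nabla f(\xi)\|^2$.

\vskip .1in
There are two main cases. With $b=\infty$, (A0) allows any even convex $\rho$ with $\nabla^2\rho\preceq I$, and (A1) holds for $\xi\sim N(0,\sigma^2I)$ \citep{talagrand1996}. With $b<\infty$, (A0) holds for $\rho(r)=\sum_i\varphi(r_i)$ whenever $\varphi$ is even, $0\le\varphi''\le1$ and $|\varphi'|\le b/2$. In that case (A1) holds for i.i.d.\ noise from any symmetric log-concave law, with $\sigma$ depending only on that law and on $b$. Indeed, such a law satisfies a Poincar\'e inequality, hence the transportation inequality with cost $h_b$ \citep{bgl2001}, and both inequalities pass to products \citep{gozlan2010}. This covers Laplace noise, logistic noise, and the noise for which $L_n$ is the negative log-likelihood.

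Throughout, we write
\begin{equation*}
t_0=\tau^2/\sigma^2,\qquad \omega(T)=\max(1,T/t_0),\qquad \Sigma=\big(\sigma^{-2}X^\top X+\tau^{-2}I\big)^{-1}.
\end{equation*}
For least squares with Gaussian noise, $\theta(t_0)$ is the posterior mean and $\Sigma$ is the posterior covariance.

\begin{pro}\label{pro:subg}
Under (A0) and (A1), for every admissible $T$ and every $v\in\R^p$,
\begin{equation*}
\E\exp\ip{v}{\vartheta(T)-\theta^*}\le\exp\big(\omega(T)\tau^2\|v\|^2/2\big).
\end{equation*}
\end{pro}

\begin{pro}\label{pro:ridge}
Under (A0) and (A1), for $0<t\le t_0$,
\begin{equation*}
\E(\theta(t)-\theta^*)(\theta(t)-\theta^*)^\top\preceq\tau^2\E A(t).
\end{equation*}
In particular, $\Rr(t)\le\Delta(t)$.
\end{pro}

On its own, Proposition \ref{pro:subg} yields only the trivial bound $\Rg(T)\le p\tau^2$ for $T\le t_0$. Its role is to show that the error cannot pile up in a few directions of low curvature. Proposition \ref{pro:ridge} is an equality for least squares with Gaussian noise at $t=t_0$, where $\Delta(t_0)=\Rb$.

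\section{Risk bounds for gradient descent}\label{sec:upper}

\subsection{General symmetric losses}

Both risk bounds for gradient descent come from the following inequality.

\begin{thm}\label{thm:contract}
There is an absolute constant $C_0\ge1$ with the following property. Assume (A0) and (A1). Let $0\le S<T$ be admissible and let $0<t\le\min(t_0,T-S)$. Then
\begin{equation*}
\Rg(T)\le C_0\left\{\frac{t\sqrt{\omega(T)}}{T-S}\,\Rg(S)+\omega(T)\,\Delta(t)\right\}.
\end{equation*}
\end{thm}

Thus, before time $t_0$, each window of length $2C_0t$ halves the risk, up to an additive term $C_0\Delta(t)$. Chaining such windows gives our general comparison.

\begin{thm}\label{thm:log}
Assume (A0) and (A1). Let $0<t\le t_0$ and $\eta\le t$, and put $m=1+\lceil\log_2(p\tau^2/\Delta(t))\rceil$. Then there is an admissible $T\le Cmt(1+mt/t_0)$ such that
\begin{equation*}
\Rg(T)\le C(1+mt/t_0)^2\,\Delta(t)\le 4Cm^2\Delta(t),
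\end{equation*}
where $C$ is an absolute constant.
\end{thm}

The number $m$ is the logarithm of the factor by which the data shrink the prior variance. When $t\le t_0/m$, the logarithm affects only the running time. The benchmark $\Delta(t)$ is the mean of a statistic that can be computed from one ridge fit, given $\tau$. It can exceed $\Rr(t)$, however, so Theorem \ref{thm:log} alone does not bound the ratio of the two risks. We next give a condition that closes this gap and also removes the logarithm.

\subsection{Robust regression}

\head{Assumption (A2).} $\rho(r)=\sum_{i=1}^n\varphi(r_i)$, and there are $\alpha>0$ and $k\ge0$ such that
\begin{equation*}
\alpha(1+|x|)^{-k}\le\varphi''(x)\le1\quad\text{for all }x\in\R .
\end{equation*}

This condition allows losses of linear growth. Table \ref{tab:loss} lists examples.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\hline\hline
Loss & $\varphi(x)$ & $k$ & Noise covered by (A1)\\ \hline
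Square & $x^2/2$ & $0$ & Gaussian\\
Smoothed $\ell_q$, $1<q<2$ & $((1+x^2)^{q/2}-1)/q$ & $3$ & Gaussian\\
Pseudo-Huber & $\sqrt{1+x^2}-1$ & $3$ & any symmetric log-concave\\
Fair & $|x|-\log(1+|x|)$ & $2$ & any symmetric log-concave\\
\hline\hline
\end{tabular}
\caption{Losses that satisfy (A0) and (A2), all with $\alpha=1$.}\label{tab:loss}
\end{table}

\begin{thm}\label{thm:bayes}
Assume (A0)--(A2). There is a constant $C$, depending only on $\alpha$, $k$ and $\sigma$, such that for all $n$, $p$, $X$ and $\tau$, and every admissible $T\in[t_0/2,t_0]$,
\begin{equation}\label{eq:main}
\Rg(T)\le C\tr\Sigma\qquad\text{and}\qquad\E(\theta(t_0)-\theta^*)(\theta(t_0)-\theta^*)^\top\preceq C\,\Sigma .
\end{equation}
If in addition the $\xi_i$ are i.i.d.\ with finite Fisher information $\mathcal I$ for location, then
\begin{equation}\label{eq:opt}
\Rg(T)\le C\max(1,\sigma^2\mathcal I)\,\Rb\le C\max(1,\sigma^2\mathcal I)\,\inf_{t}\Rr(t).
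\end{equation}
\end{thm}

We make three comments. First, nothing is assumed about the spectrum, the leverage scores or the row norms of $X$. The initial residuals may therefore be arbitrarily large, and the initial curvature of $\varphi$ arbitrarily small. Second, the stopping time is the same as for least squares. Third, the theorem is informative when $p>n$. Both paths stay in the row space of $X$, so we may apply the theorem there. This removes the unavoidable term $(p-\operatorname{rank}X)\tau^2$ from every risk in \eqref{eq:opt}.

The second bound in \eqref{eq:main} covers ridge prediction at every test point. For gradient flow we obtain the same conclusion under a stronger condition, by averaging the iterates.

\begin{pro}\label{pro:avg}
Assume (A0), (A1) and $\nabla^2\rho\succeq\alpha I$ with $\alpha>0$. Let $\eta=0$ and $\bar\vartheta=t_0^{-1}\int_0^{t_0}\vartheta(T)\,dT$. Then $\E(\bar\vartheta-\theta^*)(\bar\vartheta-\theta^*)^\top\preceq(5/\alpha)\Sigma$.
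\end{pro}

\section{Lower bounds}\label{sec:lower}

In this section $\eta=0$, $b=\infty$ and $\xi\sim N(0,\sigma^2I)$. We first show that neither the squared logarithm nor the symmetry can be removed from Theorem \ref{thm:log}.

\begin{thm}\label{thm:sharp}
Let $\tau=\sigma=1$. There is an absolute constant $c_0>0$ such that each of the following holds for infinitely many $p$.
\begin{itemize}
\item[(i)] There are a design and a loss satisfying (A0) for which
\begin{equation*}
\tfrac12\le\Rb\le\Rr(1)\le\Delta(1)\le2\qquad\text{and}\qquad\inf_{T\ge0}\Rg(T)\ge c_0\log^2p .
\end{equation*}
\item[(ii)] There are a design and a loss satisfying all of (A0) except evenness for which $\Rr(1)\le1$, $\Delta(1)\le1$ and $\inf_{T\ge0}\Rg(T)\ge c_0p$.
\end{itemize}
\end{thm}

Part (i) shows that damping can gain an unbounded factor even for a symmetric loss, once (A2) is dropped. In the example, the ridge solution fits about $\log p$ groups of coordinates at once. Gradient flow must fit them one after another, and the noise inflates each group while it waits. Part (ii) is a quantitative form of the known fact that gradient descent need not converge to the nearest minimizer \citep{suggala2018}.

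The losses in Theorem \ref{thm:sharp} are not separable and depend on $p$. For a fixed separable loss we have an exact characterization.

\begin{thm}\label{thm:iff}
Fix $\sigma>0$. Let $\varphi$ be twice continuously differentiable with $\varphi(0)=\varphi'(0)=0$, and assume (A2). Then
\begin{equation*}
\sup_{n,\,p,\,X,\,\tau}\ \frac{\inf_{T\ge0}\Rg(T)}{\Rb}<\infty\quad\text{if and only if }\varphi\text{ is even.}
\end{equation*}
\end{thm}

The obstruction is a bias that accumulates over many nuisance parameters, as in \citet{neyman1948}. The proof shows that every asymmetric loss has such a bias on some design, and that no stopping time removes it.

\section{Discussion}\label{sec:disc}

We have shown that the Bayes equivalence of early stopping and $\ell_2$ regularization extends well beyond the square loss. Among separable losses with polynomially bounded inverse curvature, early stopping is uniformly within a constant of the Bayes risk exactly when the loss is symmetric. For general symmetric losses, it is within a sharp squared logarithm of the Laplace variance of the ridge solution.

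The results have limits. They are averages over an isotropic Gaussian target, and the constants are far from the value $1.22$ known for least squares. Assumption (A1) excludes noise with polynomial tails. The log-cosh loss and smoothed Huber losses with linear pieces are covered by Theorem \ref{thm:log}, but not by Theorem \ref{thm:bayes}. We do not know whether Proposition \ref{pro:avg} holds under (A2) alone, or without averaging. Finally, the proofs use that $L_n$ depends on $\theta^*$ only through a translation, so they do not apply to classification.

\appendix
\section{Proofs of main results}

We work with errors. Put $z=-\theta^*$ and $V_\xi(u)=\rho(Xu-\xi)$. Then $u_T(z,\xi)=\vartheta(T)-\theta^*$ is gradient descent on $V_\xi$ started at $z$, and
\begin{equation*}
J_t(z,\xi)=\theta(t)-\theta^*=\arg\min_u\big\{tV_\xi(u)+\tfrac12\|u-z\|^2\big\}.
\end{equation*}
Under (A0) and (A1), both are odd functions of the symmetric vector $\zeta=(z,\xi)$, so both have mean zero. Note that (A0) implies $0\preceq\nabla^2\rho\preceq I$. We write $G$ for a standard Gaussian vector in $\R^p$. A random vector $U$ is $s$-sub-Gaussian if $\E e^{\ip vU}\le e^{s^2\|v\|^2/2}$ for all $v$.

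We use four known facts.

\begin{itemize}
\item[(F1)] \emph{Tensorization} \citep{talagrand1996,gozlan2010}. Assume (A1), let $P$ be the law of $\zeta$, and put
\begin{equation*}
\mathsf d(\zeta,\zeta')=\frac{\|z-z'\|^2}{2\tau^2}+\frac{c(\xi-\xi')}{\sigma^2}.
\end{equation*}
Every law $Q$ can be coupled with $P$ so that $\E\,\mathsf d\le\KL(Q\|P)$. Also, $\operatorname{Var}f(\zeta)\le\E(\tau^2\|\nabla_zf\|^2+\sigma^2\|\nabla_\xi f\|^2)$ for continuously differentiable Lipschitz $f$.

\item[(F2)] \emph{The basic inequality} \citep[see, e.g.,][]{paik2025}. For admissible $S<T$ and every $v\in\R^p$,
\begin{equation*}
2(T-S)\{V_\xi(u_T)-V_\xi(v)\}\le\|u_S-v\|^2-\|u_T-v\|^2 .
\end{equation*}

\item[(F3)] \emph{Sub-Gaussian comparison} (\citealp{talagrand1987}; \citealp[Theorems 8.5.5 and 8.6.1]{vershynin2018}). There is an absolute constant $C_*$ such that, for every $1$-sub-Gaussian $U$, every bounded symmetric $\mathcal A\subset\R^p$ and every $x\ge0$,
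\begin{equation*}
\Prob\Big\{\sup_{a\in\mathcal A}\ip aU>C_*\Big(\E\sup_{a\in\mathcal A}\ip aG+x\sup_{a\in\mathcal A}\|a\|\Big)\Big\}\le2e^{-x^2}.
\end{equation*}

\item[(F4)] \emph{The van Trees inequality} \citep{gill1995}. If the $\xi_i$ are i.i.d.\ with Fisher information $\mathcal I$, then $\Rb\ge\tr(\mathcal IX^\top X+\tau^{-2}I)^{-1}$.
\end{itemize}

We begin with a deterministic stability lemma. Given two inputs $\zeta$ and $\zeta'$, the prefix $\delta$ denotes the difference between corresponding quantities. We write $r=Xu-\xi$ and $\psi=\nabla\rho(r)$, so that $X\delta u=\delta r+\delta\xi$.

\begin{lem}\label{lem:stab}
Under (A0), $\|\delta u_T\|^2\le2\tau^2\omega(T)\,\mathsf d(\zeta,\zeta')$. For $0<t\le t_0$, the residuals of the ridge solutions $u=J_t$ satisfy $\ip{\delta\psi}{\delta r}\le(2\tau^2/t)\,\mathsf d(\zeta,\zeta')$.
\end{lem}

\head{Proof of Lemma \ref{lem:stab}.}
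Bound $\rho(r-e)$ from below by convexity at $r'$, and from above by (A0) at $r$. This gives
$\rho(r)-\rho(r')-\ip{\psi'}{r-r'}\ge\ip{\delta\psi}{e}-c(e)$.
Adding the same inequality with $(r,r',e)$ replaced by $(r',r,-e)$ yields $\ip{\delta\psi}{\delta r}\ge2\ip{\delta\psi}{e}-2c(e)$ for all $e$. The choices $e=\delta\psi$ and $e=-\delta\xi$ give
\begin{equation}\label{eq:coco}
\ip{\delta\psi}{\delta r}\ge\|\delta\psi\|^2,\qquad\ip{\delta\psi}{\delta r}+2\ip{\delta\psi}{\delta\xi}\ge-2c(\delta\xi).
\end{equation}
Since $\eta\|X\|^2\le1$, one gradient step changes $\|\delta u\|^2$ by
\begin{equation*}
-2\eta\ip{\delta\psi}{\delta r+\delta\xi}+\eta^2\|X^\top\delta\psi\|^2\le-\eta\ip{\delta\psi}{\delta r+2\delta\xi}\le2\eta\,c(\delta\xi).
\end{equation*}
For the flow, \eqref{eq:coco} similarly gives
\begin{equation}\label{eq:flowstab}
\frac{d}{dT}\|\delta u_T\|^2\le-\ip{\delta\psi}{\delta r}+2c(\delta\xi).
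\end{equation}
In both cases $\|\delta u_T\|^2\le\|\delta z\|^2+2Tc(\delta\xi)$, which implies the first claim.

For the ridge solutions, $\delta u+tX^\top\delta\psi=\delta z$. Hence
\begin{equation*}
t\ip{\delta\psi}{\delta r+\delta\xi}=\ip{\delta z-\delta u}{\delta u}\le\|\delta z\|^2/4 .
\end{equation*}
Together with \eqref{eq:coco}, this gives $\ip{\delta\psi}{\delta r}\le\|\delta z\|^2/(2t)+2c(\delta\xi)$. The second claim follows because $\sigma^2\le\tau^2/t$. \qed

\head{Proof of Proposition \ref{pro:subg}.}
We use the argument of \citet{bobkov1999}. Let $f=\ip v{u_T}$, so that $\E_Pf=0$. By (F1), Lemma \ref{lem:stab} and Jensen's inequality, every law $Q$ with a bounded density relative to $P$ satisfies
\begin{equation*}
\E_Qf\le\|v\|\sqrt{2\tau^2\omega(T)\KL(Q\|P)}\le\KL(Q\|P)+\omega(T)\tau^2\|v\|^2/2 .
\end{equation*}
The claim follows from the variational formula $\log\E_Pe^f=\sup_Q\{\E_Qf-\KL(Q\|P)\}$. \qed

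\head{Proof of Proposition \ref{pro:ridge}.}
Let $D=\nabla^2\rho(XJ_t-\xi)$, so that $A=A(t)=(I+tX^\top DX)^{-1}$. By the implicit function theorem, $\partial_zJ_t=A$ and $\partial_\xi J_t=tAX^\top D$. Using (F1), $D^2\preceq D$ and $\sigma^2t\le\tau^2$, we get
\begin{equation*}
\E\ip v{J_t}^2\le\E\big(\tau^2\|Av\|^2+\sigma^2t^2\|DXAv\|^2\big)\le\tau^2\E\,v^\top A(I+tX^\top DX)Av=\tau^2\E\,v^\top Av
\end{equation*}
for every $v$. \qed

\vskip .1in
Since $\partial_zJ_t=A$, Gaussian integration by parts also gives
\begin{equation}\label{eq:stein}
\Delta(t)=\E\ip z{J_t(z,\xi)} .
\end{equation}
This identity does not use evenness. The next two lemmas show that a sub-Gaussian center is no worse than a Gaussian one, provided it is independent of the noise.

\begin{lem}\label{lem:compare}
There is an absolute constant $C_1\ge1$ such that $\E F(U/C_1)\le C_1\E F(G)$ for every $1$-sub-Gaussian $U$ and every even convex $F:\R^p\to[0,\infty)$.
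\end{lem}

\head{Proof of Lemma \ref{lem:compare}.}
By integrating over the level sets of $F$, it is enough to show that $\Prob(U/C_1\notin K)\le C_1\Prob(G\notin K)$ for every closed symmetric convex set $K\ne\R^p$. Taking $C_1\ge4$, we may assume that $\Prob(G\notin K)\le1/4$.

Let $\varrho$ be the radius of the largest centered ball in $K$. Then $K$ lies in a slab of half-width $\varrho$, so $\Prob(G\notin K)\ge\Prob(|G_1|>\varrho)$. In particular $\varrho\ge1$. The gauge of $K$ is $\|x\|_K=\sup_{a\in K^\circ}\ip ax$, and the polar set $K^\circ$ has radius $1/\varrho$. The variable $\|G\|_K$ has median at most $1$ and variance at most $\varrho^{-2}$, so its mean is at most $2$. Now (F3) with $x=\varrho$ gives $\Prob(\|U\|_K>3C_*)\le2e^{-\varrho^2}$. This is at most an absolute multiple of $\Prob(|G_1|>\varrho)$. \qed

\vskip .1in
Lemma \ref{lem:compare} is only a restatement of Talagrand's theorem. A stronger form is given by \citet{vanhandel2025}.

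\begin{lem}\label{lem:center}
Assume (A0) and (A1), and let $0<t\le t_0$. Let $Y$ be $\tau/(2C_1)$-sub-Gaussian and independent of $\xi'\sim\mu$, and put $v=J_t(Y,\xi')$. Then $\E\ip Yv\le C_1\Delta(t)$ and $\E\|v\|^2\le10C_1\Delta(t)$.
\end{lem}

\head{Proof of Lemma \ref{lem:center}.}
The function $\Phi_\xi(x)=\max_u\{\ip xu-\frac12\|u\|^2-tV_\xi(u)\}$ is convex with gradient $J_t(x,\xi)$. Define
\begin{equation*}
B_\xi(x)=\Phi_\xi(x)-\Phi_\xi(0)-\ip x{J_t(0,\xi)},\qquad Q_\xi(x)=\ip x{J_t(x,\xi)-J_t(0,\xi)} .
\end{equation*}
Then $B_\xi$ is convex and nonnegative, $B_\xi(0)=0$, and $Q_\xi(x)=\ip x{\nabla B_\xi(x)}$. Convexity and the firm nonexpansiveness of proximal maps give
\begin{equation}\label{eq:BQ}
B_\xi(x)\le Q_\xi(x)\le B_\xi(2x),\qquad\|J_t(x,\xi)-J_t(0,\xi)\|^2\le Q_\xi(x).
\end{equation}
The function $F(x)=\E B_\xi(x)$ is even, because $B_{-\xi}(-x)=B_\xi(x)$. By independence, Lemma \ref{lem:compare} and \eqref{eq:stein},
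\begin{equation*}
\E Q_{\xi'}(Y)\le\E F(2Y)\le C_1\E F(\tau G)\le C_1\E Q_\xi(z)=C_1\Delta(t).
\end{equation*}
This is the first claim, since $\E\ip Y{J_t(0,\xi')}=0$. Next, \eqref{eq:BQ} and Proposition \ref{pro:ridge} give
$\E\|J_t(0,\xi)\|^2\le2\Rr(t)+2\E Q_\xi(z)\le4\Delta(t)$.
Hence $\E\|v\|^2\le2\E Q_{\xi'}(Y)+8\Delta(t)\le10C_1\Delta(t)$. \qed

\head{Proof of Theorem \ref{thm:contract}.}
Write $u=u_T$, $R=\Rg(T)$ and $\omega=\omega(T)$. Put $a=1/(3C_1)$ and $\kappa=a^2/\sqrt\omega$.

\emph{Step 1: the center.} With $G$ independent of $\zeta$, let
\begin{equation*}
Y=\kappa u+a\tau G .
\end{equation*}
Then $\E\ip Yu=\kappa R$. By Proposition \ref{pro:subg}, $Y$ is sub-Gaussian with parameter $\tau\sqrt{a^4+a^2}\le\tau/(2C_1)$.

\emph{Step 2: decoupling.} We measure dependence by mutual information, as in \citet{russo2016} and \citet{xu2017}. Let $\nu_Y$ be the conditional law of $\xi$ given $Y$. Then
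\begin{equation*}
\E\KL(\nu_Y\|\mu)=I(\xi;Y)\le I(\zeta;Y)\le\E\KL\big(N(\kappa u,a^2\tau^2I)\,\|\,N(0,a^2\tau^2I)\big)=\frac{\kappa^2R}{2a^2\tau^2}\le\frac{\kappa R}{2\tau^2}.
\end{equation*}
For each value of $Y$, take an optimal coupling of $\nu_Y$ and $\mu$ for the cost $c$. It can be chosen measurably in $Y$ \citep[Corollary 5.22]{villani2009}. Given $(Y,\xi)$, draw $\xi'$ from the conditional law under this coupling. The law of $\xi'$ given $Y$ is then $\mu$, so $\xi'$ is independent of $Y$. By (A1) and $t\sigma^2\le\tau^2$,
\begin{equation}\label{eq:cost}
t\,\E\,c(\xi-\xi')\le\kappa R/2 .
\end{equation}

\emph{Step 3: the comparison point.} Let $v=J_t(Y,\xi')$, $r'=Xv-\xi'$ and $\psi'=\nabla\rho(r')$. Optimality of $v$ means that $tX^\top\psi'=Y-v$. By convexity and (A0), respectively,
\begin{align*}
V_\xi(u)&\ge\rho(r')+\ip{\psi'}{\xi'-\xi}+\ip{\psi'}{X(u-v)},\\
V_\xi(v)&\le\rho(r')+\ip{\psi'}{\xi'-\xi}+c(\xi-\xi').
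\end{align*}
Subtracting, we obtain
\begin{equation*}
t\{V_\xi(u)-V_\xi(v)\}\ge\ip{Y-v}{u-v}-t\,c(\xi-\xi').
\end{equation*}
Let $q=t/(T-S)\le1$. Since (F2) holds for all $v$ simultaneously, the left side is at most $q(\|u_S\|^2+\|v\|^2)$. Expanding the inner product and using $q\le1$ to cancel $\|v\|^2$ gives
\begin{equation*}
\ip Yu\le q\|u_S\|^2+\ip Yv+\ip vu+t\,c(\xi-\xi').
\end{equation*}
Now use $\ip vu\le\kappa\|u\|^2/4+\|v\|^2/\kappa$ and take expectations. By \eqref{eq:cost} and Lemma \ref{lem:center},
\begin{equation*}
\kappa R/4\le q\,\Rg(S)+C_1\Delta(t)+10C_1\Delta(t)/\kappa .
\end{equation*}
Since $\kappa=a^2/\sqrt\omega\le1$, the theorem follows with $C_0=44C_1a^{-4}$. \qed

\head{Proof of Theorem \ref{thm:log}.}
Let $h_0=4C_0^2t(1+mt/t_0)$. Since $\eta\le t$, there is an admissible $h\in[h_0,2h_0]$. Put $T=mh$ and $\omega=\omega(T)$. Then
\begin{equation*}
\Big(\frac{C_0t\sqrt\omega}{h}\Big)^2=\max\Big(\frac{C_0^2t^2}{h^2},\frac{C_0^2mt^2}{ht_0}\Big)\le\frac14,\qquad\omega\le9C_0^2(1+mt/t_0)^2 .
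\end{equation*}
Theorem \ref{thm:contract} gives $\Rg(jh)\le\frac12\Rg((j-1)h)+C_0\omega\Delta(t)$ for $j=1,\dots,m$. Therefore
$\Rg(T)\le2^{-m}p\tau^2+2C_0\omega\Delta(t)\le3C_0\omega\Delta(t)$. \qed

\vskip .1in
For Theorem \ref{thm:bayes}, we need the ridge solution to sit where the loss is curved. The next lemma proves this for every design, one observation at a time.

\begin{lem}\label{lem:curv}
Under (A0)--(A2), there is $C_2=C_2(\alpha,k,\sigma)$ such that $\tau^2\E A(t)\preceq C_2(t_0/t)^{k+1}\Sigma$ for $0<t\le t_0$.
\end{lem}

\head{Proof of Lemma \ref{lem:curv}.}
Let $r=XJ_t-\xi$, and fix $i$ and $x>0$ with $\Prob(r_i\ge x)>0$. Following the method of \citet{marton1986}, let $Q$ be $P$ conditioned on $\{r_i\ge x\}$, and couple $\zeta\sim Q$ with $\zeta'\sim P$ as in (F1). Since $r_i$ is an odd function of the input, $r_i'\le0$ with probability at least $1/2$. On that event $\ip{\delta\psi}{\delta r}\ge x\varphi'(x)$, because $\varphi'(0)=0$ and every coordinate contributes a nonnegative amount. By Lemma \ref{lem:stab},
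\begin{equation*}
\tfrac12x\varphi'(x)\le\frac{2\tau^2}{t}\KL(Q\|P)=\frac{2\tau^2}{t}\log\frac1{\Prob(r_i\ge x)} .
\end{equation*}
For $x\ge1$ we have $\varphi'(x)\ge\alpha2^{-k}$, and so $\Prob(|r_i|\ge x)\le2\exp(-\alpha2^{-k-2}tx/\tau^2)$. Since $\tau^2/t=\sigma^2t_0/t$, integration gives
\begin{equation*}
\E\frac1{\varphi''(r_i)}\le\alpha^{-1}\E(1+|r_i|)^k\le K:=C_2(t_0/t)^k
\end{equation*}
for every $i$, with $C_2=C_2(\alpha,k,\sigma)\ge1$.

For $D=\operatorname{diag}(\varphi''(r_i))$ and any $v\in\R^p$, we have the identity
\begin{equation*}
v^\top(I+tX^\top DX)^{-1}v=\min_{w\in\R^n}\big\{\|v-X^\top w\|^2+t^{-1}w^\top D^{-1}w\big\}.
\end{equation*}
Take expectations with $w$ fixed, use $\E D^{-1}\preceq KI$, and then minimize over $w$. This gives
\begin{equation*}
\tau^2\E A(t)\preceq\tau^2(I+tX^\top X/K)^{-1}\preceq(Kt_0/t)\,\tau^2(I+t_0X^\top X)^{-1}=(Kt_0/t)\,\Sigma ,
\end{equation*}
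as claimed. \qed

\head{Proof of Theorem \ref{thm:bayes}.}
The bound for $\theta(t_0)$ follows from Proposition \ref{pro:ridge} and Lemma \ref{lem:curv}. For gradient descent, define
\begin{equation*}
g(T)=(T/t_0)^{k+1}\,\Rg(T)/\tr\Sigma ,
\end{equation*}
and let $g^*$ be its supremum over admissible $T\in(0,t_0]$. Proposition \ref{pro:subg} gives $\Rg(T)\le p\tau^2$ on this range, so $g^*<\infty$.

If $T\|X\|^2\le1$, then $p\tau^2\le2\tau^2\tr(I+TX^\top X)^{-1}\le2(t_0/T)\tr\Sigma$, and so $g(T)\le2$. Otherwise $T>\eta$, and there is an admissible $S\in[T/3,T/2]$. Apply Theorem \ref{thm:contract} with $t=\epsilon T$, where $\epsilon=(4C_03^{k+1})^{-1}$. By Lemma \ref{lem:curv},
\begin{equation*}
g(T)\le2C_0\epsilon\,3^{k+1}g(S)+C_0C_2\epsilon^{-k-1}\le\tfrac12g^*+C_0C_2\epsilon^{-k-1}.
\end{equation*}
Hence $g^*\le2C_0C_2\epsilon^{-k-1}$, which proves \eqref{eq:main}. Finally, (F4) gives $\tr\Sigma\le\max(1,\sigma^2\mathcal I)\Rb$, and \eqref{eq:opt} follows. \qed

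\head{Proof of Proposition \ref{pro:avg}.}
Let $\bar u=\bar\vartheta-\theta^*$ and $\ell^2=\|\delta z\|^2/\tau^2+\|\delta\xi\|^2/\sigma^2$. Integrating \eqref{eq:flowstab} with $\ip{\delta\psi}{\delta r}\ge\alpha\|\delta r\|^2$ gives
\begin{equation*}
\sup_{T\le t_0}\|\delta u_T\|\le\tau\ell,\qquad\frac1{t_0}\int_0^{t_0}\|\delta r\|^2\,dT\le\frac{\sigma^2\ell^2}{\alpha}.
\end{equation*}
Since $\alpha\le1$, it follows that $\|\delta\bar u\|\le\tau\ell$ and $\|X\delta\bar u\|\le2\sigma\ell/\sqrt\alpha$. Thus $\|\Sigma^{-1/2}\delta\bar u\|^2\le5\ell^2/\alpha$. As $\E\bar u=0$, the variance inequality in (F1) gives $\E\ip v{\Sigma^{-1/2}\bar u}^2\le5\|v\|^2/\alpha$ for all $v$. \qed

\head{Proof of Theorem \ref{thm:sharp}.}
For a Lipschitz convex function $f$, let $f^\epsilon$ be its convolution with a smooth radial probability density supported in the ball of radius $\epsilon$. Then $f^\epsilon$ is smooth and convex, its Hessian is bounded, and $f^\epsilon\to f$ uniformly as $\epsilon\to0$.

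\emph{Part (i): construction.} Let $m$ be large and $\gamma=1/1200$. Put $T_0=0$ and, for $j=1,\dots,m$,
\begin{equation*}
d_j=600^{2m-j},\qquad T_j=(\gamma j)^2,\qquad s_j=(1+\gamma j)^{-1}.
\end{equation*}
Put also $s_0=T_{m-1}^{-1/2}\le1$. Write $u=(x,w)$, with $x\in\R$ and $w=(w_1,\dots,w_m)$, $w_j\in\R^{d_j}$. Then $p=1+\sum_jd_j$, so $d_m\ge\sqrt p$ and $m$ is of order $\log p$. Define
\begin{equation*}
f_l(w)=4\sum_{j\le l}\sqrt{d_j}\,\|w_j\|+4\sqrt{d_l}\,\|w_l\|,\qquad f=\max_{1\le l\le m}f_l .
\end{equation*}
The design and the loss are
\begin{equation*}
Xu=\big(s_0x,\ (s_jw_j)_{j\le m},\ \Lambda w\big),\qquad\rho(r_0,r',r'')=\tfrac12r_0^2+\tfrac12\|r'\|^2+f^\epsilon(r''/\Lambda).
\end{equation*}
We choose $\epsilon$ small and then $\Lambda$ large, so that (A0) holds. Split the noise accordingly as $(\xi_0,\xi',\xi'')$, and write $z=(z_0,z_1,\dots,z_m)$. Put
\begin{equation*}
\tilde w=w-\xi''/\Lambda,\qquad\tilde z_j=z_j-\xi_j''/\Lambda,\qquad\tilde\xi_j=\xi_j'-s_j\xi_j''/\Lambda .
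\end{equation*}
Let $E$ be the event that $\|\xi''\|\le\Lambda$ and, for every $j$, both singular values of the matrix $[\tilde z_j,\tilde\xi_j]$ lie in $[\sqrt{d_j}/2,2\sqrt{d_j}]$. For large $\Lambda$, the standard bound for Gaussian matrices gives $\Prob(E^c)\le3me^{-c'd_m}$ with an absolute $c'>0$.

\emph{The ridge solution.} The coordinate $x$ is a separate least squares problem. It contributes $(1+s_0^2)^{-1}\in[\frac12,1]$ to both $\Rb$ and $\Delta(1)$. In the limit $\epsilon=0$, $\Lambda=\infty$, the $w$-part of $J_1$ minimizes
\begin{equation*}
f(w)+\sum_j\Big\{\tfrac12(1+s_j^2)\|w_j\|^2-\ip{z_j+s_j\xi_j'}{w_j}\Big\}.
\end{equation*}
Its norm is always at most $\|z\|+\|\xi'\|$. It vanishes on $E$, because $f(w)\ge4\sum_j\sqrt{d_j}\|w_j\|$ and $\|z_j+s_j\xi_j'\|\le4\sqrt{d_j}$ there. By \eqref{eq:stein} and the Cauchy--Schwarz inequality, its contribution to $\Delta(1)$ is $O(p\sqrt{\Prob(E^c)})$, which is less than $1/2$ for large $m$. Replacing $f(w)$ by $f^\epsilon(w-\xi''/\Lambda)$ changes the objective uniformly by at most $\operatorname{Lip}(f)(\epsilon+\|\xi''\|/\Lambda)$. By strong convexity, the minimizer therefore converges in $L^2$ to its limit. So $\Delta(1)\le2$ for small $\epsilon$ and large $\Lambda$. Proposition \ref{pro:ridge} gives $\Rr(1)\le\Delta(1)$.

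\emph{The flow.} We work on $E$. The blocks satisfy
\begin{equation*}
\frac{d}{dT}\tilde w_j=-\nabla_jf^\epsilon(\tilde w)-s_j^2\tilde w_j+s_j\tilde\xi_j,\qquad\tilde w_j(0)=\tilde z_j .
\end{equation*}
Here $\|\nabla_jf^\epsilon\|\le8\sqrt{d_j}$. Also $\ip{\tilde w_j}{\nabla_jf^\epsilon(\tilde w)}\ge0$, since $f^\epsilon$ is convex and even in each block. Using $1-e^{-a}\le\sqrt a$, we obtain
\begin{equation}\label{eq:upperblock}
\|\tilde w_j(T)\|\le e^{-s_j^2T}\|\tilde z_j\|+s_j^{-1}(1-e^{-s_j^2T})\|\tilde\xi_j\|\le2(1+\sqrt T)\sqrt{d_j}.
\end{equation}
Without the term $\nabla_jf^\epsilon$, the solution would be
\begin{equation*}
w_j^\circ(T)=e^{-s_j^2T}\tilde z_j+s_j^{-1}(1-e^{-s_j^2T})\tilde\xi_j .
\end{equation*}
We claim that $\tilde w_j=w_j^\circ$ on $[0,T_l]$ whenever $j>l$.

The claim is trivial for $l=0$. Assume it for $l-1$, let $T\in[T_{l-1},T_l]$, and put $g=\gamma l$. Since $s_l^2T\le1$, the two coefficients in $w_l^\circ(T)$ are at least $1/3$ and $(g-\gamma)^2/(2+2g)$, respectively. The first is at least $(1+g)/18$ when $g\le2$, and the second is at least $(1+g)/18$ when $g\ge2$. Hence $\|w_l^\circ(T)\|\ge(1+g)\sqrt{d_l}/36$. By the induction hypothesis,
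\begin{equation*}
\|\tilde w_l(T)-w_l^\circ(T)\|\le8\sqrt{d_l}\,(T_l-T_{l-1})\le16\gamma g\sqrt{d_l}\le(1+g)\sqrt{d_l}/72 .
\end{equation*}
So $\|\tilde w_l(T)\|\ge(1+g)\sqrt{d_l}/72$. With \eqref{eq:upperblock}, this gives, for every $l'>l$,
\begin{equation*}
f_{l'}(\tilde w)-f_l(\tilde w)\le8\sum_{j>l}\sqrt{d_j}\|\tilde w_j\|-4\sqrt{d_l}\|\tilde w_l\|\le(1+g)\,d_l\Big(\frac{16}{599}-\frac1{18}\Big)\le-1 .
\end{equation*}
For small $\epsilon$, it follows that $f=\max_{l'\le l}f_{l'}$ within distance $2\epsilon$ of $\tilde w(T)$. Thus $\nabla_jf^\epsilon(\tilde w(T))=0$ for $j>l$, which proves the claim.

For $T\le T_{m-1}$, the claim gives $\|\tilde w_m(T)\|=\|w_m^\circ(T)\|\ge\sqrt{d_m}/6$ on $E$. Hence $\Rg(T)\ge\Prob(E)(\sqrt{d_m}/6-1)^2\ge m^2$. For $T\ge T_{m-1}$, the noise $\xi_0$ alone gives
\begin{equation*}
\Rg(T)\ge s_0^{-2}(1-e^{-s_0^2T})^2\ge\gamma^2(m-1)^2/4 .
\end{equation*}
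This proves (i).

\emph{Part (ii).} Write $u=(x,w)\in\R\times\R^{p-1}$, and let $z_0$ be the first coordinate of $z$. Take
\begin{equation*}
f(x,w)=\max(\|w\|,2\|w\|-x),\qquad X=\Lambda I,\qquad\rho(r)=Mf^\epsilon(r/\Lambda).
\end{equation*}
We choose $M$ large, then $\epsilon<1/2$ small, then $\Lambda$ large, so that $\nabla^2\rho\preceq I$. The function $f$ is nonnegative and vanishes exactly on the ray $\{x\ge0,\ w=0\}$. As $M\to\infty$, the proximal map of $Mf$ at $z$ converges to the projection $(\max(z_0,0),0)$ on this ray, and its norm is at most $\|z\|$. With the perturbation argument of part (i), we can therefore make both $\Rr(1)$ and $\Delta(1)$ arbitrarily close to $1/2$.

The shifted error $(\tilde x,\tilde w)=u_T-\xi/\Lambda$ follows the gradient flow of $Mf^\epsilon$. Let $K$ be the initial value of $\|\tilde w\|+2\tilde x$. For large $p$ and $\Lambda$, with probability at least $1/2$ we have $K\ge\sqrt p/2$, $\|\xi\|\le\Lambda$, and initially $\|\tilde w\|>\tilde x+1$. As long as $\|\tilde w\|\ge\tilde x+1$, we have $\partial_xf^\epsilon=-1$ and $\|\nabla_wf^\epsilon\|\le2$, so $\|\tilde w\|+2\tilde x\ge K$. If this phase ends, then $\tilde x\ge(K-1)/3$ at that moment. Moreover, $\tilde x$ never decreases, because $\partial_xf^\epsilon\le0$ everywhere. Hence $\|u_T\|\ge(K-1)/3-1$ for all $T$, which proves (ii). \qed

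\head{Proof of Theorem \ref{thm:iff}.}
If $\varphi$ is even, the claim follows from Theorem \ref{thm:bayes}. Suppose that it is not.

\emph{Step 1: a biased block.} For $w\in\R$, let $\chi(w)$ be the unique solution of
\begin{equation*}
\varphi'\big((\chi+w)/2\big)+\varphi'\big((\chi-w)/2\big)=0 .
\end{equation*}
The function $\chi$ is continuous and even, and $|\chi(w)|\le|w|$. It is not identically zero, because $\varphi'$ is not odd. By the Weierstrass theorem, the finite signed measure $\chi(w)e^{-w^2/(4\sigma^2)}dw$ on $(0,\infty)$ cannot annihilate all polynomials in $e^{-w^2/(4\sigma^2)}$. So there is an integer $l\ge1$ such that $\E\chi(W)\ne0$ for $W\sim N(0,2\sigma^2/l)$.

Let $a\in\R^{2l}$ have $l$ entries $1$ and $l$ entries $-1$. Let the columns of $X_0$ be an orthonormal basis of $a^\perp$, and put $e_0=\arg\min_u\rho(X_0u-\xi)$. The residual $X_0e_0-\xi$ minimizes $\rho(r)$ subject to $\ip ar=-\ip a\xi$. Its entries are therefore $(\chi(W)+a_iW)/2$, where $W=-\ip a\xi/l$. Thus $e_0$ has finite variance, and $\E\ip{\mathbf 1}{X_0e_0}=l\,\E\chi(W)\ne0$. In particular $\E e_0\ne0$.

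\emph{Step 2: concentrating the bias.} Let $X_m$ be block diagonal with $m$ copies of $X_0$, and let $e_m=\arg\min_u\rho(X_mu-\xi)$. Its mean has norm $\beta=\sqrt m\,\|\E e_0\|$. Let $v=\E e_m/\beta$, and for $\Lambda\ge1$ take
\begin{equation*}
X=X_mD_\Lambda,\qquad D_\Lambda=vv^\top+\Lambda(I-vv^\top),\qquad\tau=\beta .
\end{equation*}
For $\Lambda^2\ge p$, the least squares estimator shows that $\Rb\le\sigma^2\tr D_\Lambda^{-2}\le2\sigma^2$. The minimizer of $V_\xi$ is $e=D_\Lambda^{-1}e_m$. Its component $e_v=\ip ve=\ip v{e_m}$ has mean $\beta$ and a variance that does not depend on $m$.

\emph{Step 3: no stopping time helps.} Fix $m$, $z$ and $\xi$, and let $z_v=\ip vz$ and $0<s\le1$. By convexity, $\frac{d}{dT}\frac12\|u_T-e\|^2\le V_\xi(e)-V_\xi(u_T)\le0$. Hence
\begin{equation*}
\int_0^sV_\xi(u_T)\,dT\le M:=V_\xi(e)+\tfrac12(\|z\|+\|e_m\|)^2,
\end{equation*}
and $M$ does not depend on $\Lambda$. Since $\rho\ge0$ and $\nabla^2\rho\preceq I$, we have $\|\nabla\rho\|^2\le2\rho$. Together with $\|Xv\|=1$, this gives
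\begin{equation*}
|\ip v{u_T}-z_v|\le\sqrt{2sM}\quad\text{for }T\le s .
\end{equation*}
Moreover, $V_\xi(u_s)\le M/s$ and $\rho$ is coercive. So the components of $u_s$ and of $e$ orthogonal to $v$ tend to zero as $\Lambda\to\infty$. For $T\ge s$ we have $\|u_T-e\|\le\|u_s-e\|$. Letting $\Lambda\to\infty$ and then $s\to0$, we conclude that
\begin{equation*}
\liminf_{\Lambda\to\infty}\ \inf_{T\ge0}\ip v{u_T}\ge e_v-|z_v-e_v| .
\end{equation*}
The right side is at least $\beta/2$ if $|z_v-\beta|\le\beta/4$ and $|e_v-\beta|\le\beta/8$. Since $z_v\sim N(0,\beta^2)$, this event has probability at least $1/10$ for large $m$. By Fatou's lemma,
\begin{equation*}
\liminf_{\Lambda\to\infty}\ \inf_{T\ge0}\Rg(T)\ge\beta^2/40=m\|\E e_0\|^2/40 .
\end{equation*}
As $m$ is arbitrary and $\Rb\le2\sigma^2$, the ratio is unbounded. \qed

\begin{thebibliography}{99}\small

\bibitem[Ali et~al.(2019)]{ali2019}
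A.~Ali, J.~Z. Kolter, and R.~J. Tibshirani. A continuous-time view of early stopping for least squares regression. In \emph{AISTATS}, 2019.

\bibitem[Bobkov et~al.(2001)]{bgl2001}
S.~G. Bobkov, I.~Gentil, and M.~Ledoux. Hypercontractivity of Hamilton--Jacobi equations. \emph{J. Math. Pures Appl.}, 80, 2001.

\bibitem[Bobkov and G\"otze(1999)]{bobkov1999}
S.~G. Bobkov and F.~G\"otze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. \emph{J. Funct. Anal.}, 163, 1999.

\bibitem[Dobriban and Wager(2018)]{dobriban2018}
E.~Dobriban and S.~Wager. High-dimensional asymptotics of prediction: ridge regression and classification. \emph{Ann. Statist.}, 46, 2018.

\bibitem[Donoho and Montanari(2016)]{donoho2016}
D.~Donoho and A.~Montanari. High dimensional robust M-estimation: asymptotic variance via approximate message passing. \emph{Probab. Theory Related Fields}, 166, 2016.

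\bibitem[El~Karoui et~al.(2013)]{elkaroui2013}
N.~El~Karoui, D.~Bean, P.~J. Bickel, C.~Lim, and B.~Yu. On robust regression with high-dimensional predictors. \emph{Proc. Natl. Acad. Sci. USA}, 110, 2013.

\bibitem[Gill and Levit(1995)]{gill1995}
R.~D. Gill and B.~Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1, 1995.

\bibitem[Gozlan and L\'eonard(2010)]{gozlan2010}
N.~Gozlan and C.~L\'eonard. Transport inequalities. A survey. \emph{Markov Process. Related Fields}, 16, 2010.

\bibitem[Lin et~al.(2016)]{lin2016}
J.~Lin, L.~Rosasco, and D.-X. Zhou. Iterative regularization for learning with convex loss functions. \emph{J. Mach. Learn. Res.}, 17, 2016.

\bibitem[Marton(1986)]{marton1986}
K.~Marton. A simple proof of the blowing-up lemma. \emph{IEEE Trans. Inform. Theory}, 32, 1986.

\bibitem[Neyman and Scott(1948)]{neyman1948}
J.~Neyman and E.~L. Scott. Consistent estimates based on partially consistent observations. \emph{Econometrica}, 16, 1948.

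\bibitem[Paik et~al.(2025)]{paik2025}
S.~Paik, K.~Zhou, M.~Telgarsky, and R.~J. Tibshirani. Basic inequalities for first-order optimization with applications to statistical risk analysis. arXiv:2512.24999, 2025.

\bibitem[Raskutti et~al.(2014)]{raskutti2014}
G.~Raskutti, M.~J. Wainwright, and B.~Yu. Early stopping and non-parametric regression: an optimal data-dependent stopping rule. \emph{J. Mach. Learn. Res.}, 15, 2014.

\bibitem[Russo and Zou(2016)]{russo2016}
D.~Russo and J.~Zou. Controlling bias in adaptive data analysis using information theory. In \emph{AISTATS}, 2016.

\bibitem[Stark and Steinberger(2025)]{stark2025}
T.~Stark and L.~Steinberger. Implicit vs.\ explicit regularization for high-dimensional gradient descent. arXiv:2502.10578, 2025.

\bibitem[Suggala et~al.(2018)]{suggala2018}
A.~Suggala, A.~Prasad, and P.~Ravikumar. Connecting optimization and regularization paths. In \emph{NeurIPS}, 2018.

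\bibitem[Talagrand(1987)]{talagrand1987}
M.~Talagrand. Regularity of Gaussian processes. \emph{Acta Math.}, 159, 1987.

\bibitem[Talagrand(1996)]{talagrand1996}
M.~Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.}, 6, 1996.

\bibitem[van Handel(2025)]{vanhandel2025}
R.~van Handel. On the subgaussian comparison theorem. arXiv preprint, 2025.

\bibitem[Va\v{s}kevi\v{c}ius et~al.(2020)]{vaskevicius2020}
T.~Va\v{s}kevi\v{c}ius, V.~Kanade, and P.~Rebeschini. The statistical complexity of early-stopped mirror descent. In \emph{NeurIPS}, 2020.

\bibitem[Vershynin(2018)]{vershynin2018}
R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem[Villani(2009)]{villani2009}
C.~Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.

\bibitem[Wei et~al.(2019)]{wei2019}
Y.~Wei, F.~Yang, and M.~J. Wainwright. Early stopping for kernel boosting algorithms: a general analysis with localized complexities. \emph{IEEE Trans. Inform. Theory}, 65, 2019.

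\bibitem[Wu et~al.(2025a)]{wu2025a}
J.~Wu, P.~L. Bartlett, M.~Telgarsky, and B.~Yu. Benefits of early stopping in gradient descent for overparameterized logistic regression. In \emph{ICML}, 2025.

\bibitem[Wu et~al.(2025b)]{wu2025b}
J.~Wu, P.~L. Bartlett, J.~D. Lee, S.~M. Kakade, and B.~Yu. Risk comparisons in linear regression: implicit regularization dominates explicit regularization. arXiv:2509.17251, 2025.

\bibitem[Xu and Raginsky(2017)]{xu2017}
A.~Xu and M.~Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. In \emph{NeurIPS}, 2017.

\bibitem[Yao et~al.(2007)]{yao2007}
Y.~Yao, L.~Rosasco, and A.~Caponnetto. On early stopping in gradient descent learning. \emph{Constr. Approx.}, 26, 2007.

\bibitem[Zhu and Liu(2021)]{zhu2021}
Y.~Zhu and R.~Liu. An algorithmic view of $\ell_2$ regularization and some path-following algorithms. \emph{J. Mach. Learn. Res.}, 22, 2021.

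\end{thebibliography}
\end{document}
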